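# Explainable Constrained Pareto Set Identification within a Factor e/(e−1) of the Lower Bound in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constrained Pareto Set Identification with explainability (e-cPSI). A learner must find the Pareto Set of the feasible arms of a $K$-armed bandit with $d$ objectives, and must give a valid reason for rejecting every other arm. The algorithm of Kone, Kaufmann and Richert (2025) has a gap-based guarantee that can exceed the information-theoretic lower bound by a factor of order $K$. We give an algorithm, polynomial-time for every fixed $d$, whose leading term is within a factor $e/(e-1)+\varepsilon$ of the lower bound on every instance. The bound holds at every confidence level, and its remainder is an explicit sum over gaps that does not depend on that level. The algorithm is also asymptotically optimal. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no smaller factor can be guaranteed in all fixed dimensions with polynomial time and a polynomial remainder.

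## 1. Introduction

Pareto Set Identification (PSI) asks for the arms of a multi-objective bandit that no other arm beats on all objectives (Auer et al., 2016). Motivated by clinical trials, Kone et al. (2025) added linear feasibility constraints and required that each rejected arm be labelled as infeasible or as dominated. An arm may deserve both labels, so there can be exponentially many correct answers.

The lower bound for this task involves a minimum over all these answers. Kone et al. (2025) observed that the known way of matching it enumerates them. They proposed instead an efficient algorithm, e-cAPE, whose guarantee is tight on a particular family of instances. We determine how close an efficient algorithm can come on all instances.

### 1.1 Setting

A bandit $\nu=(\nu_1,\dots,\nu_K)\in\mathcal D^K$, with $K\ge2$, has means $\mu_1,\dots,\mu_K\in\mathbb R^d$. For a distribution in $\mathcal D$, the centred coordinates are $\sigma$-subGaussian and the centred projections on unit vectors are $\sigma_u$-subGaussian. One may take $\sigma\le\sigma_u$, and we rescale so that $\sigma=1$. *Gaussian* arms always have identity covariance, so that $\sigma_u=1$.

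A non-empty polyhedron $P$ is known, and $F=\{k:\mu_k\in P\}$ is the feasible set. Arm $i$ is dominated by $j\ne i$ if $\mu_i\le\mu_j$ in every coordinate. The set $O^*$ consists of the feasible arms that no feasible arm dominates.

An answer is a partition $(O,S,I)$ of $[K]$. It is correct if $O=O^*$, every arm of $S$ is dominated by a feasible arm, and every arm of $I$ is infeasible. Let $\mathcal M$ be the set of correct pairs $(S,I)$. An algorithm stopping after $\tau$ pulls is *$\delta$-correct* if, on every instance, it stops with a wrong answer with probability at most $\delta$. Sample complexity statements concern instances whose feasible arms have distinct means.

An algorithm is a randomized Turing machine that receives $K$ and rational $\delta,\sigma_u,P$, and may read any number of digits of its observations. It is *polynomial-time* if the time it spends while it has made at most $t$ pulls is polynomial in $t$, $K$, the input length and the length of the integer parts of the observations. The dimension $d$ is fixed.

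### 1.2 Contributions

The main theorem of Kone et al. (2025) bounds the expected sample complexity of e-cAPE with leading term $128\,C^*_{\mathcal M}\log(1/\delta)$, where $C^*_{\mathcal M}$ is a sum of inverse squared gaps. Their asymptotic lower bound is $T^*_{\mathcal M}\log(1/\delta)$.

In Section 3 we show that $T^*_{\mathcal M}\le2C^*_{\mathcal M}$ and that $C^*_{\mathcal M}/T^*_{\mathcal M}$ can be of order $K$. We then prove a computational lower bound with factor $e/(e-1)\approx1.582$ (Theorem 3.4).

In Section 4 we give an algorithm that attains this factor (Theorem 4.2), which is our main result. In fixed dimension its bound is never worse than that of e-cAPE beyond a constant factor, and it can be better by a factor of order $K$.

**Notation.** We write $L=\log(1/\delta)$, $|n|=\sum_kn_k$, and $x^c$ for coordinate $c$ of $x$. The symbols $\lesssim$ and $\mathcal O$ hide absolute constants. Distances, written $\operatorname{dist}$, refer to the norm
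$$\|x\|=\max\big(\|x\|_\infty,\ \|x\|_2/\sigma_u\big).$$
It is Euclidean when $\sigma_u=1$. It is non-decreasing in each $|x^c|$, equals $1$ on basis vectors, and satisfies $\|x\|_\infty\le\|x\|\le\sqrt d\,\|x\|_\infty$.

## 2. Related Work

Gap-based guarantees for PSI are due to Auer et al. (2016) and Kone et al. (2023). Crepon et al. (2024) gave an asymptotically optimal algorithm that is polynomial in fixed dimension, and Kone et al. (2025) extended it to constraints without explanations. We use their decomposition of the alternative set and their enumeration of cells. Explanatory answers appear earlier in Katz-Samuels and Scott (2019).

For multiple correct answers, Degenne and Koolen (2019) proved the asymptotic lower bound and matched it with Sticky Track-and-Stop. Poiani et al. (2025) gave finite-confidence bounds for that algorithm. These works treat scalar rewards and optimize over the whole answer set, as does the procedure of Wang and You (2026). For scalar best-arm identification the confidence-independent term is now essentially understood (Aronow et al., 2026; Yao et al., 2026). We make no optimality claim for that term here.

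Separating exploration from verification goes back to Karnin (2016) and Chen et al. (2017). Tuynman and Degenne (2025) plan an allocation against a confidence box. Our exploration rule, and its analysis through under-explored arms, adapt those of e-cAPE.

Choosing explanations is a nonlinear relative of prize-collecting fractional set cover (Dinitz and Gupta, 2013), which Iyengar et al. (2026) proved NP-hard. We round with Goemans's random threshold (Williamson and Shmoys, 2011, Section 5.7). Our reduction uses random sets of labels in the spirit of Feige (1998), and the idea that orders of bounded degree have bounded dimension (Füredi and Kahn, 1986).

## 3. On the Complexity of e-cPSI

### 3.1 Statistical complexity

Let $\operatorname{Alt}(S,I)$ be the set of mean vectors $\lambda$ for which the answer $(S,I)$ is wrong. With $w$ ranging over the simplex, define
$$T(\mu,S,I)^{-1}=\max_w\inf_{\lambda\in\operatorname{Alt}(S,I)}\sum_k\frac{w_k}2\|\mu_k-\lambda_k\|^2,\qquad T^*_{\mathcal M}=\min_{(S,I)\in\mathcal M}T(\mu,S,I).$$
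For Gaussian arms, Kone et al. (2025) show that every $\delta$-correct algorithm has $\liminf_{\delta\to0}\mathbb E[\tau]/L\ge T^*_{\mathcal M}$. The majority argument of their gap-based lower bound also gives a version at fixed confidence, in which $\operatorname{kl}$ is the binary relative entropy.

**Proposition 3.1.** *For Gaussian arms and $\delta<1/3$, every $\delta$-correct algorithm satisfies $\mathbb E_\nu[\tau]\ge T^*_{\mathcal M}\operatorname{kl}\big(\frac{1-\delta}2,\delta\big)$ on every instance.*

We next recall their gaps. Let $m(i,j)=\min_c(\mu_j^c-\mu_i^c)$ and $M(i,j)=-m(i,j)$. Let $\eta_k$ be the Euclidean distance from $\mu_k$ to the boundary of $P$. For $i\notin O^*$, let $\Delta_i=\max_{j\in O^*}m(i,j)$, attained at an arm $i^*$. For $j\in O^*$, let
$$\Delta_j(S)=\min\Big\{\min_{j'\in O^*\setminus\{j\}}M(j,j')\wedge M(j',j),\ \ \min_{i\in S}\big[M(i,j)_++\Delta_i\big]\Big\}.$$
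Then $C^*_{\mathcal M}$ is the minimum over $\mathcal M$ of
$$C(\nu,S,I)=\sum_{j\in O^*}\max\Big(\frac2{\Delta_j(S)^2},\frac{2\sigma_u^2}{\eta_j^2}\Big)+\sum_{i\in S}\frac2{\Delta_i^2}+\sum_{i\in I}\frac{2\sigma_u^2}{\eta_i^2}.$$

**Proposition 3.2.** *Every $(S,I)\in\mathcal M$ satisfies $T(\mu,S,I)\le2C(\nu,S,I)$. For every $K$, some Gaussian instance with $d=3$ has $C^*_{\mathcal M}=2K$ and $T^*_{\mathcal M}\le8.5$.*

### 3.2 Computational complexity

We rewrite $T$ as a covering program. Given a partition $(O,S,I)$, define
$$\begin{aligned}
\mathcal A_O&=\{\lambda:\ \lambda_j\notin\operatorname{int}P\text{ for some }j\in O,\text{ or }\lambda_j\le\lambda_{j'}\text{ for some distinct }j,j'\in O\},\\
\mathcal A_i&=\{\lambda:\ \text{every }j\in O\text{ has a coordinate }c\text{ with }\lambda_j^c\le\lambda_i^c\}\qquad(i\notin O),\\
\mathcal A(S,I)&=\mathcal A_O\cup\bigcup_{i\in S}\mathcal A_i\cup\bigcup_{i\in I}\{\lambda:\lambda_i\in P\}.
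\end{aligned}$$
For $n\in\mathbb R_+^K$ and a product of boxes $B=\prod_kB_k$, possibly a single point, put
$$D(n,B,\mathcal A)=\inf_{x\in B,\ \lambda\in\mathcal A}\sum_k\frac{n_k}2\|x_k-\lambda_k\|^2,$$
$$T(B,S,I)=\inf\{|n|:D(n,B,\mathcal A(S,I))\ge1\}.\tag{1}$$
The function $D$ is concave, non-decreasing and homogeneous of degree one in $n$. The constraint in (1) splits into one constraint for $O$ and one for each $i\notin O$. For $i\notin O$, the variable $n_i$ appears only in the constraint of arm $i$.

**Lemma 3.3.** *The set $\mathcal A(S,I)$ is the closure of $\operatorname{Alt}(S,I)$. Hence (1) with $B=\{\mu\}$ equals $T(\mu,S,I)$.*

For one answer, (1) is a convex program. The choice of the answer is hard, even with a single threshold constraint.

**Theorem 3.4.** *For every $\rho<e/(e-1)$ there is a dimension $d$ with the following property. Take Gaussian arms and $P=\{x:x^1\ge0\}$. Suppose that a polynomial-time $\delta$-correct algorithm satisfies, for some constants $\alpha$ and $\vartheta<1$, all $\delta$ and all instances,*
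$$\mathbb E_\nu[\tau]\le\rho\,T^*_{\mathcal M}L+\Big(K+\max_{(S,I)\in\mathcal M}C(\nu,S,I)\Big)^\alpha(1+L)^\vartheta .$$
*Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

## 4. An Algorithm Attaining the Factor e/(e−1)

### 4.1 Explore, Plan, Verify

Our algorithm, EPV, has a rational parameter $\varepsilon\in(0,1/64]$. It runs in phases $r=1,2,\dots$, each with fresh samples. Define
$$b_r=K2^r,\qquad L_r=\Big\lceil1+\log\frac{r(r+1)}\delta\Big\rceil,$$
$$f(n)=\log\frac{16Kd(2+\log_2n)^2}\varepsilon,\qquad\beta(n)=\frac{2\sqrt d+2\sqrt{f(n)}}{\sqrt n}.$$

**Exploration.** Let $N_k$ and $\hat\mu_k$ be the number of pulls and the empirical mean of arm $k$ in the current phase. Let $\hat m,\hat M$ be the empirical versions of $m,M$. Put
$$\beta_k=\beta(N_k),\qquad R_k=\sqrt d\,\beta_k/\varepsilon,\qquad U_k=\hat\mu_k+R_k\mathbf 1,\qquad G=\{k:\operatorname{dist}(\hat\mu_k,P)\le R_k\}.$$
Let $O$ be the set of $j\in G$ for which no $k\in G$ has $U_k>U_j$ in every coordinate. For $i\notin O$, the challenger $j(i)$ maximizes
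$$u(i,j)=\hat m(i,j)+R_i+R_j$$
over $j\in O$. There is no challenger if $O$ is empty. An arm $i\notin O$ is

- *matched* if $u(i,j(i))\ge3(R_i+R_{j(i)})$;
- *written off* if $i\notin G$ and $N_i\operatorname{dist}(\hat\mu_i,P)^2\ge\varepsilon L_r$.

After one pull of each arm, every round recomputes these quantities and applies the first available rule.

1. If some $j\in O$ has $\operatorname{dist}(\hat\mu_j,P^{\mathsf c})\le R_j$, pull $j$.
2. If distinct $j,j'\in O$ have $\hat M(j,j')\le R_j+R_{j'}$, pull both.
3. If some $i\notin O$ is neither matched nor written off, pull $i$ and its challenger, if it has one.

Exploration ends when no rule applies. Thus an arm already known to be infeasible keeps looking for a dominating arm. It gives up after spending about an $\varepsilon$ fraction of what certifying its infeasibility would cost.

**Planning.** Let $B_k=\hat\mu_k+[-3\beta_k,3\beta_k]^d$ and $p_i=2/\operatorname{dist}(B_i,P)^2\in(0,\infty]$. Find a feasible point, within $1/(2L_r)$ of optimal, of the convex program
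$$\min_{n,y\ge0}\ |n|+\sum_{i\notin O}y_i\quad\text{s.t.}\quad D(n,B,\mathcal A_O)\ge1,\qquad D(n,B,\mathcal A_i)+\frac{y_i}{p_i}\ge1\quad(i\notin O).\tag{2}$$
For $\theta\in[1/e,1]$, let $S_\theta=\{i\notin O:D(n,B,\mathcal A_i)\ge\theta\}$, and let $I_\theta$ contain the other arms outside $O$. Allocate $n_k/\theta$ to $k\in O\cup S_\theta$ and $p_i$ to $i\in I_\theta$. The *plan* $(\hat S,\hat I,\hat n)$ is the one among these with the smallest total allocation.

If $L\ge2^K$, we instead solve (1) to the same accuracy for every partition of $[K]\setminus O$ and keep the best. In that regime enumeration is polynomial in the length of $\delta$.

**Lemma 4.1.** *Let $T_B$ be the minimum of $T(B,S,I)$ over partitions of $[K]\setminus O$. If $T_B<\infty$, the plan satisfies $D(\hat n,B,\mathcal A(\hat S,\hat I))\ge1$ and $|\hat n|\le\frac e{e-1}T_B+1/L_r$.*

**Stopping and recommendation rules.** Draw $N'_k=N_k+\lceil L_r\hat n_k\rceil$ new samples of each arm, with mean $\bar X_k$. Let $B'_k=\bar X_k+[-\beta_k,\beta_k]^d$. Stop and recommend $(O,\hat S,\hat I)$ if
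$$D(N',B',\mathcal A(\hat S,\hat I))\ge L_r.\tag{3}$$
Because distances are measured from boxes, this threshold need not depend on $K$ or $d$.

> **Algorithm 1 (EPV).** For $r=1,2,\dots$:
>
> 1. Explore. Abandon the phase if this would exceed $b_r$ pulls.
> 2. Plan. Abandon the phase if there is no plan or if $|N'|>b_r/\varepsilon$.
> 3. Draw the new samples. If (3) holds, return $(O,\hat S,\hat I)$.

### 4.2 Sample Complexity Guarantees

**Theorem 4.2.** *There is an absolute constant $\kappa$ such that the following holds for all $\varepsilon\in(0,1/64]$ and $\delta\in(0,1)$. EPV is $\delta$-correct on $\mathcal D^K$. For fixed $d$ it can be run in polynomial time, with polynomial dependence on $1/\varepsilon$. For every instance and every $(S,I)\in\mathcal M$, writing $C=C(\nu,S,I)$,*
$$\mathbb E_\nu[\tau]\le(1+\kappa\varepsilon)\,\rho\,T(\mu,S,I)\log\frac1\delta+\frac{\kappa d}{\varepsilon^3}\,C\Big(d+\log\frac K\varepsilon+\log\log(C+3)\Big)+\frac{\kappa K}\varepsilon .$$
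*Here $\rho=e/(e-1)$ in general, and $\rho=1$ if $|\mathcal M|=1$ or $L\ge2^K$.*

Choosing the answer that minimizes $T$ gives the leading term $(1+\kappa\varepsilon)\rho T^*_{\mathcal M}L$. By Theorem 3.4, no smaller constant can replace $e/(e-1)$ in all dimensions unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Taking $\varepsilon$ of order $L^{-1/4}$ gives $\limsup_{\delta\to0}\mathbb E_\nu[\tau]/L\le T^*_{\mathcal M}$, so EPV is asymptotically optimal for Gaussian arms. This is consistent with Theorem 3.4, whose proof takes $L$ polynomial in $K$.

**Comparison with e-cAPE.** The bound of Kone et al. (2025) has leading term $128\,C^*_{\mathcal M}L$. (Their statement prints $128/\alpha$, for a tuning parameter $\alpha>2$; their proof carries a further factor $\alpha$.) Its remainder is of order
$$C^*_{\mathcal M}\log(KdC^*_{\mathcal M})+d\sigma_u^2\sum_{k\in F^{\mathsf c}\cup O^*}\eta_k^{-2}.$$

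Fix $d$ and a small $\varepsilon$, and apply Theorem 4.2 to the answer that minimizes $C$. By Proposition 3.2 the leading term is at most $3.2\,C^*_{\mathcal M}L$. The remainder is of order $K+C^*_{\mathcal M}(\log K+\log\log(C^*_{\mathcal M}+3))$, and e-cAPE also pays $K$ pulls at initialization.

The gain is unbounded in general. On the instance of Proposition 3.2, the leading term $256KL$ is replaced by a total of $9L+\mathcal O(K\log K)$.

## 5. Conclusion and remarks

In fixed dimension, the statistical lower bound for e-cPSI can be approached in polynomial time up to the factor $e/(e-1)$. The loss comes from choosing explanations, since it disappears when the correct answer is unique.

Three limitations remain. The running time of EPV is exponential in $d$, like the earlier optimal algorithms without explanations, and its remainder grows faster with $d$ than that of e-cAPE. We have not optimized $\kappa$ or run experiments. Finally, the dimension in Theorem 3.4 depends on $\rho$, so the best factor in a given small dimension is open.

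## A. Outline and Notation

Appendix B proves Lemma 3.3 and the two propositions. Appendix C proves Lemma 4.1 and Theorem 4.2, using the concentration bounds of Appendix D. Appendix E proves Theorem 3.4.

Let $\bar\eta_k$ be the distance from $\mu_k$ to the boundary of $P$ in the norm $\|\cdot\|$, so that $\bar\eta_k\ge\eta_k/\sigma_u$. Given $(S,I)\in\mathcal M$, put
$$g_k=\begin{cases}\Delta_k(S)\wedge\bar\eta_k&k\in O^*,\\ \Delta_k&k\in S,\\ \bar\eta_k&k\in I.\end{cases}$$
Then $\sum_k2/g_k^2\le C(\nu,S,I)$.

## B. The Covering Program

**Proof of Lemma 3.3.** Suppose $\lambda\notin\mathcal A(S,I)$. Then $O$ is feasible, $I$ is infeasible, and each arm of $S$ lies strictly below an arm of $O$ in every coordinate. If a feasible arm $i$ dominated some $j\in O$, then $i\in S$, and $\lambda_j\le\lambda_i<\lambda_{j'}$ for some $j'\in O$. This forces $j'\ne j$ and contradicts $\lambda\notin\mathcal A_O$. So the answer is correct for $\lambda$.

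Suppose now that $\lambda$ lies in the closed set $\mathcal A(S,I)$.

- If $\lambda_i\in P$ for some $i\in I$, or $\lambda_j\le\lambda_{j'}$ for distinct $j,j'\in O$, the answer is wrong.
- If $\lambda_j\notin\operatorname{int}P$ for some $j\in O$, an arbitrarily small move makes $j$ infeasible.
- If $\lambda\in\mathcal A_i$ with $i\in S$, an arbitrarily small move makes all means distinct and leaves $i$ dominated by no arm of $O$. With distinct means, an arm dominated by a feasible arm is dominated by an optimal one. So the answer is wrong after the move.

The statement about $T$ follows by continuity in $\lambda$ and homogeneity in $n$. ∎

At a single point $x$, the constraints of (1) for $O$ and $I$ read
$$\frac{n_j}2\operatorname{dist}(x_j,P^{\mathsf c})^2\ge1,\qquad\frac{n_jn_{j'}}{2(n_j+n_{j'})}\|(x_j-x_{j'})_+\|^2\ge1,\qquad\frac{n_i}2\operatorname{dist}(x_i,P)^2\ge1,\tag{4}$$
for $j\in O$, $j'\in O\setminus\{j\}$ and $i\in I$. For the middle one, the two displacements must have norms summing to at least $s=\|(x_j-x_{j'})_+\|$, and every split of $s$ is attainable. One then uses $\min\{na^2+n'b^2:a+b\ge s\}=nn's^2/(n+n')$. The same identity, applied in one coordinate, gives
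$$D(n,\mu,\mathcal A_i)\ge\frac{n_in_j}{2(n_i+n_j)}\,m(i,j)_+^2\qquad(j\in O).\tag{5}$$

**Proof of Proposition 3.1.** Assume $\mathbb E_\nu[\tau]<\infty$, and let $E$ be the event that the algorithm stops with an answer correct for $\mu$. For each $i\notin O^*$, one of the two labels is given to $i$ on a sub-event $E_i\subseteq E$ of probability at least $(1-\delta)/2$. These labels define a pair $(S,I)\in\mathcal M$.

If $\lambda\in\operatorname{Alt}(S,I)$, either its optimal set differs from $O^*$ or one of the labels is false for it. So $E$ or some $E_i$ has probability at most $\delta$ under $\lambda$. Lemma 1 of Kaufmann et al. (2016) states that
$$\sum_k\mathbb E_\nu[N_k(\tau)]\,\frac{\|\mu_k-\lambda_k\|^2}2\ge\operatorname{kl}\big(\mathbb P_\mu(E'),\mathbb P_\lambda(E')\big)$$
for every event $E'$ determined at time $\tau$, where $N_k(\tau)$ counts the pulls of arm $k$. Hence the expected counts divided by $\operatorname{kl}(\frac{1-\delta}2,\delta)$ are feasible in (1). ∎

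**Proof of Proposition 3.2.** Assume $C(\nu,S,I)<\infty$. The allocation $n_k=4/g_k^2$ satisfies (4). It satisfies the constraint of each $i\in S$ by (5), since $g_{i^*}\le\Delta_i$. Its total is at most $2C(\nu,S,I)$.

For the example, take $P=\{x:x^1\ge0\}$, $\mu_K=(K,0,0)$ and $\mu_j=(K(j+1),K(K-j),1)$ for $j<K$. The only correct answer is $S=\{K\}$, $I=\emptyset$. Every $g_k$ equals $1$, so $C^*_{\mathcal M}=2K$. By (4) and (5), it is feasible to give weight $4$ to arms $1$ and $K$ and weight $4/K^2$ to the others. The total is $8+4(K-2)/K^2\le8.5$. ∎

## C. Analysis of EPV

### C.1 Proof of correctness

Condition on everything before the new samples of phase $r$. If the proposed answer is wrong, then $\mu\in\mathcal A(\hat S,\hat I)$. The left side of (3) is then at most
$$W=\sum_k\frac{N'_k}2\operatorname{dist}(\mu_k,B'_k)^2.$$
By Lemma D.2, $\mathbb P(W\ge L_r)\le e^{1-L_r}\le\delta/(r(r+1))$. Summing over $r$ gives $\delta$. ∎

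### C.2 Exploration

Fix $(S,I)\in\mathcal M$ with $C=C(\nu,S,I)<\infty$. Write $T=T(\mu,S,I)$ and $\ell=d+\log(K/\varepsilon)+\log\log(C+3)$.

Call arm $k$ *under-explored* if $g_k\le6R_k$. Let $Q$ be the number of pairs $(k,n)$, $n\ge1$, for which this holds when $N_k=n$. Such a pair has $n\lesssim d\varepsilon^{-2}g_k^{-2}(d+f(n))$. Since $d+f(n)\lesssim\ell\sqrt n$, it follows that $n\lesssim(d\varepsilon^{-2}C\ell)^2$, and hence $f(n)\lesssim\ell$. Substituting back and summing over $k$ gives
$$Q\lesssim d\varepsilon^{-2}C\ell.\tag{6}$$

Let $\mathcal E_r$ be the event that, for all $k$ and $n$, the mean of the first $n$ exploration samples of arm $k$ in phase $r$ is within $\beta(n)$ of $\mu_k$ in sup norm. On this event $\|\hat\mu_k-\mu_k\|\le\varepsilon R_k$ at every round.

**Lemma C.1.** *On $\mathcal E_r$, exploration run without a budget ends after at most $K+2Q+2\varepsilon TL_r$ pulls, with $\sum_{i\in S}N_i\le K+2Q$. At that time:*

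- *(a) $O=O^*$. Each $j\in O$ has $R_j\le2\bar\eta_j$, and distinct $j,j'\in O$ have $R_j+R_{j'}\le2M(j,j')$.*
- *(b) A matched arm $i$ has $R_i\le\Delta_i$, and $R_i+R_j\le4\Delta_i$ for every $j\in O$ with $m(i,j)>0$.*
- *(c) A written-off arm $i$ is infeasible, with $R_i\le2\bar\eta_i$ and $2/\bar\eta_i^2\le4N_i/(\varepsilon L_r)$.*

*Proof.* **Step 1: facts valid at every round.** We have $F\subseteq G$ and
$$m(i,k)+(1-\varepsilon)(R_i+R_k)\le u(i,k)\le m(i,k)+2(R_i+R_k).\tag{7}$$
The quantity $u(i,k)$ is a non-decreasing function of $U_k$, and each $k\in G$ has $U_k\le U_j$ for some $j\in O$. Therefore
$$u(i,j(i))\ge m(i,k)\qquad(k\in G).\tag{8}$$
If $i\notin G$, then $i$ is infeasible and $\bar\eta_i$ is within a factor $1\pm\varepsilon$ of $\operatorname{dist}(\hat\mu_i,P)>R_i$. This proves (c).

An arm $k\in G\cap I$ has $\bar\eta_k\le2R_k$. An arm $k\in O\cap S$ has a coordinate with $U_k^c\ge U_{k^*}^c\ge\mu_k^c+\Delta_k$, so $\Delta_k\le2R_k$. Hence all arms of $G\cap I$ and of $O\setminus O^*$ are under-explored.

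**Step 2: counting rounds.** At most $Q$ rounds pull an under-explored arm. Consider any other round. The arms of $O$ that it pulls belong to $O^*$.

Rule 1 would give $g_j\le\bar\eta_j\le2R_j$. Rule 2 would give $g_j,g_{j'}\le M(j,j')\le2(R_j+R_{j'})$, making the arm with the larger radius under-explored. So the round uses rule 3, for some arm $i$.

Suppose $i\in O^*\cup S$. Then $F\ne\emptyset$, so $j=j(i)$ exists. Since $i$ is not matched, and by the upper bound in (7),
$$u(i,j)+M(i,j)_+\le3(R_i+R_j).$$
If $i\in O^*$, (8) with $k=i$ gives $g_i,g_j\le M(i,j)\le3(R_i+R_j)$. If $i\in S$, (8) with $k=i^*$ gives $g_i,g_j\le\Delta_i+M(i,j)_+\le3(R_i+R_j)$. In both cases one of $i,j$ is under-explored, a contradiction.

Thus $i\in I\setminus G$, and the round pulls no arm of $S$. As $i$ is not written off, $N_i<2\varepsilon L_r/\bar\eta_i^2$. By (4), the number of such rounds is at most $\varepsilon L_r\sum_{i\in I}2/\bar\eta_i^2\le\varepsilon L_rT$. Each round makes at most two pulls, and both counts follow.

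**Step 3: the final state.** Rules 1 and 2 do not apply. So $\operatorname{dist}(\mu_j,P^{\mathsf c})\ge(1-\varepsilon)R_j$ and $M(j,j')\ge(1-\varepsilon)(R_j+R_{j'})$ on $O$. By (7), a matched arm has $m(i,j(i))\ge R_i+R_{j(i)}>0$. All other arms outside $O$ are written off, hence infeasible. Lemma 3.3 gives $O=O^*$, which proves (a).

For a matched arm we now have $R_i+R_{j(i)}\le\Delta_i$, and (7) gives $u(i,j(i))\le3\Delta_i$. If $j\in O$ and $m(i,j)>0$, then $(1-\varepsilon)(R_i+R_j)\le u(i,j)\le3\Delta_i$. This proves (b). ∎

### C.3 Planning

**Lemma C.2.** *On $\mathcal E_r$, when exploration ends,*
$$T_B\le(1-32\varepsilon)^{-2}\Big(T+\frac{4(K+2Q)}{\varepsilon L_r}\Big).$$

*Proof.* **Step 1: changing the answer.** Let $S'$ consist of the matched arms of $S$ and the matched arms $i\in I$ with $\bar\eta_i\le\Delta_i/2$. Let $I'$ contain the other arms outside $O$. By (b) and (c), every $i\in I'$ is infeasible and has $R_i\le2\bar\eta_i$.

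Start from an optimal allocation $n$ for $T(\mu,S,I)$ and change it in two ways.

- For $i\in S\setminus S'$, reset $n_i$ to $2/\bar\eta_i^2$. These arms are written off, so by Lemma C.1 the total increases by at most $4(K+2Q)/(\varepsilon L_r)$.
- For $i\in S'$ with $n_i\ge8/\Delta_i^2$, reset $n_i$ to $4/\Delta_i^2$ and add $4/\Delta_i^2$ to $n_{i^*}$. The total does not increase, and (5) gives the constraint of arm $i$. This case includes all of $S'\cap I$, where $n_i\ge2/\bar\eta_i^2\ge8/\Delta_i^2$.

No weight in $O$ has decreased. The new $n$ is therefore feasible for $(\mu,S',I')$, and $n_i\le8/\Delta_i^2$ on $S'$.

**Step 2: moving the means.** Let $x\in B$. Then $\|x_k-\mu_k\|_\infty\le4\beta_k$ and $\|x_k-\mu_k\|\le4\varepsilon R_k$. By (a) and Step 1, each distance or norm in (4) is at least $1-8\varepsilon$ times its value at $\mu$.

It remains to treat $i\in S'$. Take $\lambda\in\mathcal A_i$, let $J=\{j\in O:m(i,j)>0\}$, and put $s=16\varepsilon\Delta_i/\sqrt d$. By (b), $s\ge4(\beta_i+\beta_j)$ for $j\in J$. Define
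$$\lambda'_i=\mu_i+(\lambda_i-x_i)_++s\mathbf 1,\qquad\lambda'_j=\lambda_j+\mu_j-x_j\quad(j\in J),\qquad\lambda'_k=\mu_k\ \text{ otherwise}.$$
For $j\in J$, choose $c$ with $\lambda_j^c\le\lambda_i^c$. Then
$$(\lambda'_j)^c\le\lambda_i^c+4\beta_j\le\lambda_i^c-4\beta_i+s\le(\lambda'_i)^c.$$
For $j\in O\setminus J$, some $c$ has $\mu_j^c\le\mu_i^c\le(\lambda'_i)^c$. Hence $\lambda'\in\mathcal A_i$. Minkowski's inequality gives
$$1\le\Big(\sum_k\frac{n_k}2\|\mu_k-\lambda'_k\|^2\Big)^{1/2}\le\Big(\sum_k\frac{n_k}2\|x_k-\lambda_k\|^2\Big)^{1/2}+s\sqrt{\frac{dn_i}2}.$$
The last term is at most $32\varepsilon$. So $(1-32\varepsilon)^{-2}n$ is feasible for $(B,S',I')$. ∎

**Proof of Lemma 4.1.** A feasible point of (1) gives a feasible point of (2) with the same value, by moving $n_i$ into $y_i$ for $i\in I$. So the value of (2) is at most $T_B$. Each rounded allocation is feasible in (1) by homogeneity. An arm with $p_i=\infty$ always lies in $S_\theta$.

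Let $\theta$ be uniform on $[1/e,1]$, so that its density is $\rho_0=e/(e-1)$. Then $\mathbb E[1/\theta]=\rho_0$ and
$$\mathbb P(i\in I_\theta)\le\rho_0\big(1-D(n,B,\mathcal A_i)\big)_+\le\rho_0\,y_i/p_i.$$
The expected total is thus at most $\rho_0(|n|+\sum_iy_i)\le\rho_0T_B+1/L_r$. ∎

The factor $\rho_0$ can be replaced by $1$ when $L\ge2^K$, by enumeration. The same holds on $\mathcal E_r$ when $|\mathcal M|=1$. Indeed $\mu\in B$, and each $i\notin O^*$ is either feasible, so that $p_i=\infty$, or dominated by no arm of $O^*$, so that $D(n,B,\mathcal A_i)=0$. Rounding with $\theta=1$ then loses nothing.

### C.4 Stopping time and sample complexity

For a large absolute constant $\kappa_0$, put
$$V_r=(1+\kappa_0\varepsilon)\rho TL_r+\kappa_0(K+Q)/\varepsilon.$$
By the preceding lemmas, on $\mathcal E_r$ exploration needs at most $2\varepsilon V_r$ pulls, and
$$|N'|\le|N|+K+L_r|\hat n|\le V_r.$$

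Let $r_0$ be the first $r$ with $b_r\ge2\varepsilon V_r$. Since $L_{r+1}\le2L_r$, this inequality holds for all $r\ge r_0$. Moreover $b_{r_0}\le4\varepsilon V_{r_0}$, by minimality if $r_0>1$ and because $b_1=2K$ otherwise.

Call phase $r$ *bad* if $\mathcal E_r$ fails, or if new samples are drawn and $\|\bar X_k-\mu_k\|_\infty>\beta_k$ for some $k$. By Lemma D.1, a phase is bad with conditional probability at most $\varepsilon/4$.

If a phase that is not bad draws new samples, then $B'\subseteq B$ and $N'\ge L_r\hat n$. So (3) holds and the algorithm stops. A phase $r\ge r_0$ that is not bad is never abandoned. The pulls therefore fall into four groups.

- Exploration in phases $r\le r_0$ uses at most $2b_{r_0}$ pulls.
- At most one of these phases draws new samples without being bad. It draws at most $V_{r_0}$.
- New samples in bad phases $r\le r_0$ number at most $\frac\varepsilon4\cdot\frac{2b_{r_0}}\varepsilon=b_{r_0}/2$ in expectation.
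- Phase $r_0+s$ is reached with probability at most $(\varepsilon/4)^s$ and uses at most $2^{s+1}b_{r_0}/\varepsilon$ pulls. Over $s\ge1$ this contributes at most $2b_{r_0}$.

Consequently
$$\mathbb E_\nu[\tau]\le V_{r_0}+5b_{r_0}\le(1+20\varepsilon)V_{r_0}.\tag{9}$$

It remains to bound $L_{r_0}$. We have $L_r\le L+2+2\log(r+1)$. Since $T\le2C$, we also have $2^{r_0}\lesssim CL_{r_0}+K+Q$. With (6), this gives
$$r_0\lesssim\log(Kd/\varepsilon)+\log(C+3)+\log(1+L).$$
Hence $\log(r_0+1)\le\log(1+L)+\mathcal O(\ell)$. Since $\log(1+L)\le\varepsilon L+\log(1/\varepsilon)$, we obtain $L_{r_0}\le(1+2\varepsilon)L+\mathcal O(\ell)$. Substituting this, (6) and $T\le2C$ into (9) proves the bound of Theorem 4.2.

### C.5 Computational cost

**Rational data.** Appendix D leaves a slack of $1/\sqrt{N_k}$ in each half-width, so all empirical means may be rounded to that accuracy in sup norm. Rounding $\beta(n)$ and $\sqrt d$ upwards, by a factor at most $2$, changes only the constant in (6).

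Next replace the norm by $\|x\|'=\max_{z\in Z}\langle z,x\rangle$. Here $Z$ consists of the signed basis vectors and the points of the grid $\frac\varepsilon{d\sigma_u}\mathbb Z^d$ with $\sigma_u\|z\|_2\le1$. It has at most $2d+(1+2d/\varepsilon)^d$ elements.

Rounding the coordinates of $x/(\sigma_u\|x\|_2)$ towards zero shows that $(1-\varepsilon)\|x\|\le\|x\|'\le\|x\|$. The new norm is non-decreasing in each $|x^c|$, equals $1$ on basis vectors and dominates the sup norm. Lemma D.2 remains true for a smaller norm. The analysis therefore applies, with $T$ and $\sum_kg_k^{-2}$ multiplied by at most $(1-\varepsilon)^{-2}$.

**Evaluating $D$.** When $\mathcal A$ is a polyhedron, $D(n,B,\mathcal A)$ is now a convex quadratic program. Such programs are solvable exactly in polynomial time (Kozlov et al., 1980). The set $\mathcal A_O$ is a union of polynomially many polyhedra.

The set $\mathcal A_i$ is the union, over maps $\varphi:O\to[d]$, of the polyhedra $\{\lambda:\lambda_j^{\varphi(j)}\le\lambda_i^{\varphi(j)}\text{ for all }j\in O\}$. As in Crepon et al. (2024), few maps matter. Given $\lambda_i=w$, an optimal $\varphi(j)$ minimizes $\underline x_j^c-w^c$ over $c$, where $\underline x_j$ is the lower corner of $B_j$. This choice can be taken constant on each closed cell of an arrangement of at most $Kd^2$ hyperplanes in $\mathbb R^d$. For fixed $d$, the cells can be listed in polynomial time.

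**Solving (1) and (2).** A minimizing pair $(x,\lambda)$ in a violated constraint gives a separating linear inequality. We need to solve a program only if its value is at most $b=b_r/\varepsilon$, since otherwise its plan would exceed the budget. We may thus restrict all variables to $[0,2b]$.

The feasible set is closed upwards, so it then contains a cube of side $b$ with an optimal point as a corner. The ellipsoid method finds a feasible point of the required accuracy in polynomial time (Grötschel et al., 1988). The best threshold $\theta$ is $1$ or one of the values $D(n,B,\mathcal A_i)$. Every phase makes at least $K$ pulls, so $b_r$ has polynomial length. This completes the proof of Theorem 4.2. ∎

## D. Concentration Inequalities

Both proofs use only the half-width $(\sqrt d+2\sqrt{f(n)})/\sqrt n\le\beta(n)-1/\sqrt n$.

**Lemma D.1.** *We have $\mathbb P(\mathcal E_r^{\mathsf c})\le\varepsilon/8$. Given the plan, the probability that $\|\bar X_k-\mu_k\|_\infty>\beta_k$ for some $k$ is at most $\varepsilon/8$.*

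*Proof.* Let $Z_n$ be the centred sum of the first $n$ samples of one coordinate of one arm. The subGaussian maximal inequality gives
$$\mathbb P\Big(\exists n\in[2^s,2^{s+1}):|Z_n|>2\sqrt{nf(n)}\Big)\le2e^{-f(2^s)}=\frac\varepsilon{8Kd(2+s)^2}.$$
Summing over $s\ge0$, arms and coordinates proves the first claim. Since $N'_k\ge N_k$, the second probability is at most $2Kd\,e^{-2f(1)}\le\varepsilon/8$. ∎

**Lemma D.2.** *Given the plan, $W=\sum_k\frac{N'_k}2\operatorname{dist}(\mu_k,B'_k)^2$ satisfies $\mathbb E[e^W]\le e$.*

*Proof.* Fix $k$, and let $Y=\sqrt{N'_k}(\bar X_k-\mu_k)$. It has the same subGaussian constants as one sample. Hsu et al. (2012) prove that
$$\mathbb P\Big(\|Y\|_2^2>\sigma_u^2\big(d+2\sqrt{dx}+2x\big)\Big)\le e^{-x}\qquad(x>0).$$
Also $\mathbb P(\|Y\|_\infty>\sqrt d+t)\le2de^{-d/2}e^{-t^2/2}\le2e^{-t^2/2}$. Together these give $\mathbb P(\|Y\|>\sqrt d+t)\le3e^{-t^2/2}$ for $t\ge0$.

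The box $B'_k$ contains the ball of radius $\beta_k$ around $\bar X_k$. With $a=2\sqrt{f(1)}$, the $k$-th term of $W$ therefore satisfies $W_k\le\frac12(\|Y\|-\sqrt d-a)_+^2$. Hence
$$\mathbb E[e^{W_k}]\le1+3\int_0^\infty t\,e^{t^2/2-(t+a)^2/2}\,dt=1+\frac{3e^{-a^2/2}}{a^2}\le1+\frac1K.$$
The terms are independent, and $(1+1/K)^K\le e$. ∎

## E. Computational Lower Bound

### E.1 The instances

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998), in the regular form obtained by repeating the clause-variable game of Feige's (1998) 3SAT-5.

**Label Cover.** *For every $s_0>0$, the following problem is NP-hard. The input is a simple bipartite graph on $V\cup U$, regular on each side, with label sets $\Sigma_V,\Sigma_U$ and a map $\pi_{vu}:\Sigma_V\to\Sigma_U$ for each edge. The degrees and label sets depend only on $s_0$. In a YES instance, some labels $(a_v),(b_u)$ satisfy $\pi_{vu}(a_v)=b_u$ on every edge. In a NO instance, every labelling satisfies at most a fraction $s_0$ of the edges.*

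Fix an integer $h\ge10$ and take $s_0=h^{-9}$. Below, "constant" means depending only on $h$. Let $\Gamma$ be the degree of the vertices of $U$. Greedily choose a colouring $\chi$ of $V$, with a constant number of colours, in which vertices with a common neighbour have different colours.

For $s=1,\dots,\lfloor eh\rfloor$, put $x_s=\min(1,h/s)$. Consider the random subset of $\Sigma_U$ that contains each label independently with probability $x_s$. There is a constant $Y\ge\Gamma$ such that each of these laws is the uniform law on a list of $Y$ subsets, with repetitions. Define the constants
$$p=\frac{|V|}{|U|hY}\le1,\qquad J=\lceil h^2/p\rceil,\qquad\gamma=\sqrt{2/\Gamma}.$$
Then $h^2\le Jp\le2h^2$.

The *top arms* are the triples $(v,a,q)\in V\times\Sigma_V\times[J]$, numbered from $1$. The *bottom arms* are the triples $(u,s,y)$, where $u\in U$ and $y$ is an entry of list $s$. These two arms are *adjacent* if $v\sim u$ and $\pi_{vu}(a)\in y$. Let $K$ be the total number of arms. The means have three groups of coordinates.

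1. The first coordinate is $K$ for top arms and $-\sqrt{2/p}$ for bottom arms.
2. There is one coordinate for each pair (colour, $q$). Bottom arms have value $0$ in all of them. The top arm $(v,a,q)$ has value $\gamma$ in coordinate $(\chi(v),q)$, called its *thin* coordinate, and value $K$ in the others.
3. Group the top arms into classes by $(\chi(v),a,q)$. A bottom arm is adjacent to at most one arm of each class. Each class has two coordinates, with the following values:
   - $K\cdot(2j+1,-2j+1)$ for top arm number $j$, if it is in the class;
   - $K\cdot(2K+3,2K+3)$ for top arms outside the class;
   - $K\cdot(2j,-2j)$ for a bottom arm whose neighbour in the class has number $j$, with $j=0$ if it has none.

The dimension is constant. The top arms are feasible with $\eta_j=K$, and $M(j,j')\ge K$ for any two of them. The bottom arms are infeasible with $2/\eta_i^2=p$. So $O^*$ is the set of top arms.

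A top arm exceeds an adjacent bottom arm by $\gamma$ in its thin coordinate and by at least $K$ in all others. It lies below a non-adjacent bottom arm in one coordinate of its class. All gaps are thus bounded below by a constant, and $\max_{\mathcal M}C(\nu,S,I)$ is at most a constant times $K$.

**Lemma E.1.** *A YES instance has $T^*_{\mathcal M}\le(e-1+\mathcal O(1/h))|V|$.*

*Proof.* Put $(u,s,y)$ in $S$ if $b_u\in y$, and in $I$ otherwise. Give weight $(h+1)/(hJ)$ to each arm $(v,a_v,q)$, weight $(h+1)/J$ to each arm of $S$, and weight $p$ to each arm of $I$. Then add $4/K^2$ to every top arm, so that (4) holds.

Let $i=(u,s,y)\in S$ and $\lambda\in\mathcal A_i$. Arm $i$ is adjacent to the $\Gamma J$ arms $j=(v,a_v,q)$ with $v\sim u$. Their thin coordinates are distinct, and each has $n_in_j/(n_i+n_j)\ge1/J$.

If one of them has $\lambda_j^c\le\lambda_i^c$ outside its thin coordinate, the cost $\sum_k\frac{n_k}2\|\mu_k-\lambda_k\|^2$ is at least $K^2/(2J)\ge1$. Otherwise the costs in the thin coordinates add up to at least $\Gamma J\cdot\gamma^2/(2J)=1$. The allocation is therefore feasible.

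The top arms receive $(1+\mathcal O(1/h))|V|$ in total. There are at most $e|V|/p$ bottom arms, and those in $S$ receive at most $2p/h$ each. Those in $I$ receive
$$\frac{|V|}h\sum_s(1-x_s)=|V|\Big(\int_1^e(1-1/t)\,dt+\mathcal O(1/h)\Big)=(e-2+\mathcal O(1/h))|V|.$$
Adding the three totals proves the lemma. ∎

**Lemma E.2.** *A NO instance has $T^*_{\mathcal M}\ge(e-115/h)|V|$.*

*Proof.* Let $n$ be feasible in (1) for a correct answer. Put
$$w(v,a)=\sum_qn_{(v,a,q)},\qquad w(v)=\sum_aw(v,a),\qquad t_u=\frac1\Gamma\sum_{v\sim u}w(v).$$
By regularity, the top arms receive $|V|\,\mathbb E_u[t_u]$ in total, where $u$ is uniform on $U$. Call $v$ *heavy* if $w(v)>6h^3$, and *light* otherwise. Define
$$\phi_u(b)=\frac1\Gamma\sum_{v\sim u,\ v\text{ light}}\ \sum_{a:\,\pi_{vu}(a)=b}w(v,a),\qquad\phi_u(y)=\sum_{b\in y}\phi_u(b).$$

**Step 1: $\phi_u$ is spread out.** Label $u$ by a maximizer of $\phi_u$. Give each light $v$ a random label, equal to $a$ with probability at least $w(v,a)/(6h^3)$. The expected fraction of satisfied edges is at least $\mathbb E_u\|\phi_u\|_\infty/(6h^3)$, and it is at most $h^{-9}$. Since $\|\phi_u\|_1\le6h^3$,
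$$\mathbb E_u\|\phi_u\|_2^2\le36h^{-3}.\tag{10}$$

**Step 2: bottom arms of small weight.** Suppose that $t_u\le3$ and that $i=(u,s,y)$ has $n_i<p$. Then $i\in S$, and $u$ has at most $\Gamma/(2h^3)$ heavy neighbours. We build a point of $\mathcal A_i$.

For each heavy $v\sim u$, raise arm $i$ by $\gamma$ in the $J$ coordinates $(\chi(v),q)$. This costs at most $\frac\Gamma{2h^3}\cdot\frac{Jp\gamma^2}2\le\frac1h$. For each light $v\sim u$, lower every top arm $(v,a,q)$ adjacent to $i$ by $\gamma$ in its thin coordinate. This costs $\phi_u(y)$. Feasibility of $n$ therefore gives $\phi_u(y)\ge1-1/h$.

**Step 3: such arms are rare.** Let $t_u\le3$ and $s\ge ht_u+6$. For $y$ uniform in list $s$, the variable $\phi_u(y)$ has variance at most $\|\phi_u\|_2^2$ and mean at most
$$x_st_u\le1-6/s\le1-2/h.$$
By Chebyshev's inequality and Step 2, at most a fraction $h^2\|\phi_u\|_2^2$ of the arms $(u,s,y)$ have weight below $p$.

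There are at least $eh-ht_u-7$ such values of $s$, and at most $3h$. Since $Yp=|V|/(|U|h)$, the bottom arms of $u$ receive at least
$$\frac{|V|}{|U|}\Big(e-t_u-\frac7h-3h^2\|\phi_u\|_2^2\Big).$$
This bound is trivially true when $t_u>3$. Summing over $u$, adding the top arms and using (10) gives $|n|\ge(e-7/h-108/h)|V|$. ∎

### E.2 Change of distribution

**Lemma E.3.** *For Gaussian arms, a $\delta$-correct algorithm and $0<t<T^*_{\mathcal M}L<\infty$,*
$$\mathbb P_\nu(\tau\le t)\le\delta+2^K(t+1)^K\exp\Big(-\big(\sqrt L-\sqrt{t/T^*_{\mathcal M}}\big)^2\Big).$$

*Proof.* Fix $(S,I)\in\mathcal M$ and an integer vector $N\ge0$ with $|N|\le t$. Let $E$ be the event that the algorithm stops with counts $N$ and answer $(S,I)$. It depends only on the internal randomness and on the first $N_k$ samples of each arm $k$.

For $\lambda\in\operatorname{Alt}(S,I)$ we have $\mathbb P_\lambda(E)\le\delta$. Put $z=\sum_kN_k\|\mu_k-\lambda_k\|^2/2$. The likelihood ratio of these samples has $q$-th moment $e^{q(q-1)z}$ under $\lambda$. For $q>1$, Hölder's inequality gives
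$$\mathbb P_\mu(E)\le\delta^{1-1/q}e^{(q-1)z}.$$
The infimum of $z$ over $\lambda$ is at most $t/T^*_{\mathcal M}$. Taking $q=\sqrt{LT^*_{\mathcal M}/t}$ bounds $\mathbb P_\mu(E)$ by the exponential in the statement. Sum over the at most $2^K(t+1)^K$ choices of answer and counts, and add $\delta$ for wrong answers. ∎

### E.3 Proof of Theorem 3.4

Let $\rho<e/(e-1)$. By Lemmas E.1 and E.2, we can fix $h$ and constants $t_0>0$ and $\xi\in(0,1/3)$ such that

- YES instances have $\rho T^*_{\mathcal M}\le(1-3\xi)t_0|V|$;
- NO instances have $T^*_{\mathcal M}\ge t_0|V|$.

This fixes the dimension. Take $\delta=2^{-K^b}$ for a large constant integer $b$, and let $t=(1-\xi)t_0|V|L$.

On a YES instance, the assumed guarantee gives $\mathbb E[\tau]\le(1-2\xi)t_0|V|L$ once $b$ is large, because its remainder is a polynomial in $K$ times $(1+L)^\vartheta$. Markov's inequality then gives $\mathbb P(\tau\le t)\ge\xi$.

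On a NO instance, Lemma E.3 gives
$$\mathbb P(\tau\le t)\le\delta+2^K(t+1)^Ke^{-(1-\sqrt{1-\xi})^2L}.$$
For $b\ge2$ this tends to $0$ as $K$ grows.

The number of arms, the length of $\delta$ and the horizon $t$ are polynomial in the size of the Label Cover instance. Except with negligible probability, the algorithm reads polynomially many digits of Gaussian variables during its first $t$ pulls. These digits can be sampled in polynomial time with negligible error in total variation. A constant number of independent simulations therefore distinguishes YES from NO instances with bounded error. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
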